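# An Exact Bose–Fermi Mapping in Three Dimensions, Computable in Polynomial Time and Uniformly Bounded in $H^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can antisymmetry be removed from the many-fermion problem without making the remaining bosonic function harder to approximate? A fixed determinant times a bosonic factor is known to be variationally complete, but the factor can be singular, and its dependence on the particle number $N$ is uncontrolled. We construct, for all large $N$, five fixed real antisymmetric functions in three dimensions that represent every fermionic wave function exactly with bosonic coefficients. The mapping preserves the probability density. It and its inverse are bounded in first- and second-order Sobolev norms, with constants independent of $N$ and of the state. The five functions are built from polynomially many determinants and can be evaluated in randomized polynomial time. Five is the minimum, and three is the minimum at first order. Bosonic approximation rates therefore transfer to fermions with no loss in $N$.

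***Completeness and conditioning.***—In one dimension, multiplication by a fixed sign turns fermions into impenetrable bosons [1]. In two dimensions the phase of a Vandermonde determinant plays this role, at a kinetic cost that grows with $N$. In three dimensions no continuous antisymmetric phase exists [2], although non-Abelian transformations are available on lattices [3]. Work on neural wave functions has therefore used polynomially many fixed antisymmetric functions [4–6].

Carleo and Rossi [7] showed that the count becomes bounded if one asks only for density in Sobolev spaces. One complex Vandermonde determinant suffices in $H^1$, which governs the energy, and two suffice in $H^2$, which governs its variance. They left open the difficulty of representing the bosonic factor, and approximation rates as a function of $N$. The difficulty is real. The quotient of a wave function by one determinant is generally not locally square integrable. Normalizing several Vandermonde determinants by real weights still inflates the kinetic energy by a factor of order $N^{4/3}$ (Proposition 3).

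Here we remove both losses, at both Sobolev orders, with the smallest possible number of functions (Table I).

**Table I.** Representations by fixed antisymmetric functions in three dimensions.

| Work | Representation | Number of functions | Sobolev bound on the factors |
|---|---|---|---|
| Ye *et al.* [5] | exact, continuous | $3N+1$ | none |
| Fu [6] | uniform approximation | $\le 3N+1$ | none |
| Carleo and Rossi [7] | dense in $H^1$; in $H^2$ | $1$; $\le2$ (complex) | none |
| **This work** | exact in $H^1$; in $H^2$ | $3$; $5$ (real, optimal) | independent of $N$ |

***Wave function spaces.***—Write $X=(x_1,\dots,x_N)\in\mathbb R^{3N}$, and let $H^r_\pm$ be the symmetric and antisymmetric Sobolev spaces. A *core* is a measurable antisymmetric map $U:\mathbb R^{3N}\to\mathbb R^K$ with $|U|=1$ almost everywhere. Any core gives

$$\psi=U\cdot\phi,\qquad \phi=U\psi,\qquad|\phi|=|\psi|,$$

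where $\phi$ has $K$ bosonic components. The issue is to control derivatives.

Bosons that represent fermions must pay for close encounters. Let

$$\delta_i=\min_{j\ne i}|x_i-x_j|,\qquad W=\sum_i\delta_i^{-2},$$

$$[f]_1^2=\int|\nabla f|^2+W|f|^2,\qquad [f]_2^2=\int|\nabla^2f|^2+W|\nabla f|^2+W^2|f|^2 .$$

On fermionic functions, $[\psi]_r$ is equivalent to $\|\nabla^r\psi\|$ uniformly in $N$ (Lemma 4). On bosonic functions the weight is needed, since a condensate does not pay the Fermi energy.

**Theorem 1.** *Let $s\in\{1,2\}$. There are absolute constants $C,N_0$ such that for every $N\ge N_0$ there is a core $U$ with $K=2s+1$ components and the following properties.*

*(i) For $1\le r\le s$, every $\psi\in H^r_-$ satisfies $U\psi\in H^r_+$ and $[U\psi]_r\le C\|\nabla^r\psi\|$.*

*(ii) For $1\le r\le s$, every $K$-component $\phi\in H^r_+$ with $[\phi]_r<\infty$ satisfies $U\cdot\phi\in H^r_-$ and $\|\nabla^r(U\cdot\phi)\|\le C[\phi]_r$.*

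*(iii) The core is specified by a random table of $\mathrm{poly}(N)$ numbers. With probability at least $1-e^{-N}$, one table gives (i) and (ii) for all states. A randomized algorithm evaluates $U(X)$ to accuracy $\tau$. For $X$ drawn from any normalized $|\psi|^2$ with $\psi\in H^1_-$, it succeeds with probability $1-\tau$ in a number of real operations polynomial in $N$, $1/\tau$ and $\|\nabla\psi\|\,\||X|\psi\|$.*

*For $N\ge4$, no core with at most $2s$ components satisfies (i), even with a constant depending on $N$.*

In complex terms, two fixed functions are needed at first order and three at second order.

***Approximation rates.***—Put $\|f\|_{(\mu)}^2=\|\nabla f\|^2+\mu\|f\|^2$. Let $\zeta_\mu$ be the explicit symmetric cutoff to $\{W\lesssim\mu\}$ defined in Sec. S1.

**Corollary 2.** *Let $U$ be the five-component core. For all $\psi\in H^2_-$, $\mu>0$ and five-component $\tilde\phi\in H^1_+$,*

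$$\|\psi-\zeta_\mu U\cdot\tilde\phi\|_{(\mu)}\le C\|U\psi-\tilde\phi\|_{(\mu)}+C\mu^{-1/2}\|\Delta\psi\| .$$

*There is a $\tilde\phi$ with Fourier support in $|\xi|^2\le\mu$ for which the right side is at most $C\mu^{-1/2}\|\Delta\psi\|$.*

Suppose $\|\psi\|=1$ and the kinetic energy is extensive, in the sense that $\|\Delta\psi\|\le aN$. Take $\mu=Np^2$, so that $p$ is the largest root-mean-square momentum per particle allowed in the bosonic factor. The $L^2$ error of the entire $N$-body state is then at most $Ca/p^2$. The kinetic energy of the error is at most $Ca^2/p^2$ per particle. Neither bound deteriorates with $N$.

***Construction of the core.***—We first build one bounded antisymmetric field $G:\mathbb R^{3N}\to\mathbb R^K$, whose derivatives are bounded independently of $N$. It combines phases of random determinants with symmetric oscillating factors. On every unit-scale cube where $W$ is small, $G$ is close to a Gaussian vector.

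The field $G$ has zeros. We repair them with smaller copies of the same field:

$$y_k(X)=\epsilon^{-1}\Big[y_{k-1}(X)+\beta\big(y_{k-1}(X)\big)\,G(\Lambda^kX)\Big],\qquad U=\lim_{k\to\infty}\frac{y_k}{|y_k|}.\tag{1}$$

The cutoff $\beta$ stops the process once $|y_k|\ge2$. Up to logarithms, a step multiplies the frequency by $\Lambda\approx1/\epsilon$ and leaves a fraction $\epsilon^{K-2/3}$ of the region unrepaired. The $H^s$ costs are summable when $K>2s$.

Several ingredients have precedents. These are determinants of disjointly supported orbitals [2], random dimension reduction [8], projection onto a sphere from a generic center [9], Stein's method for Laplace eigenfunctions [10], and local density criteria for operator bounds [11]. The task here is to make every estimate hold at all configurations with constants independent of the dimension $3N$.

***Cores in closed form.***—Two simpler choices put the theorem in context. We identify $\mathbb C^m$ with $\mathbb R^{2m}$.

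**Proposition 3.** *Let $N\ge2$.*

*(a) Suppose each complex component of a core is a real function times a complex Vandermonde determinant of a planar projection of the particles. For a real harmonic-oscillator ground state $\psi$, we have $\|\nabla(U\psi)\|^2\ge cN^{4/3}\|\nabla\psi\|^2$.*

*(b) There is a random core, formed from two complex backflow determinants and evaluated in $O(N^3)$ operations, with $\mathbb E\|\nabla(U\psi)\|^2\le C\|\nabla\psi\|^2$ for each $\psi\in H^1_-$.*

Part (b) treats one state at a time and only the energy. Theorem 1 treats all states at once, and also the variance.

***Discussion.***—Fermionic approximation reduces efficiently to bosonic approximation, with no loss that grows with the system. Since $|\phi|=|\psi|$, the bosonic function also has exactly the physical sampling distribution. The proofs are written for spinless particles.

The constants, the threshold $N_0$ and the degree of the polynomial in Theorem 1 are far from practical, and the evaluation uses Monte Carlo averages. The rates concern resolution. They do not bound the number of parameters of the bosonic network or the cost of training it. The core of Proposition 3(b) is the natural one to test numerically.

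---

# Supplemental Material

## S1. Notation and smoothing

Let $n=3N$ and let $\Omega$ be the collision-free set. Put $W=\infty$ outside $\Omega$. Tensor norms are Hilbert–Schmidt, and constants never depend on $N$.

A shift by $Y$ changes each $\delta_i$ by at most $2\sqrt3|Y|_\infty$, and $\delta_i\ge W^{-1/2}$. Hence

$$\tfrac12\le \frac{W(X+Y)}{W(X)}\le2\qquad\text{if }|Y|_\infty\le\tfrac1{20}W(X)^{-1/2}.\tag{S1}$$

Let $\varrho$ be the density of a sum of eight independent uniform variables on $[-\frac12,\frac12]$. It is log-concave, vanishes to order seven at $\pm4$, and satisfies $\sum_{u\in\mathbb Z}\varrho(t+u)=1$. Let $\kappa_h$ be the law of $hY$, where $Y\sim\varrho^{\otimes n}$. We use three properties.

* If $Y\sim\kappa_1$, then $X+Y$ is uniform modulo $\mathbb Z^n$.
* The measure $\kappa_1$ satisfies $\operatorname{Var}F\le C\,\mathbb E|\nabla F|^2$. This is the one-dimensional log-concave Poincaré inequality [12], tensorized.
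* For bounded measurable vector-valued $F$ and $r=1,2$,

$$|\nabla^r(\kappa_h*F)|\le Ch^{-r}\sup|F|.\tag{S2}$$

To see (S2), note that the functions $\partial_a\kappa_1/\kappa_1$ are mutually orthogonal in $L^2(\kappa_1)$ and have bounded norms. So are the functions $\partial_a\partial_b\kappa_1/\kappa_1$ with $a\le b$. Apply Bessel's inequality.

Define $\zeta_\mu=\kappa_h*1_{\{W\le2\mu\}}$ with $h=\mu^{-1/2}/200$. It equals $1$ on $\{W\le\mu\}$, vanishes on $\{W>4\mu\}$, and satisfies $|\nabla^r\zeta_\mu|\le C\mu^{r/2}$.

If $f\in L^2\cap H^r_{\rm loc}(\Omega)$ and $[f]_r<\infty$, dominated convergence gives $[f-\zeta_\mu f]_r\to0$ as $\mu\to\infty$. Thus $f\in H^r(\mathbb R^n)$, and $f$ is a limit of $C_c^\infty(\Omega)$ functions in $L^2$ and in $[\cdot]_r$.

## S2. Fermions control the weight

**Lemma 4.** *For $r=1,2$ and $\psi\in H^r_-$, we have $[\psi]_r\le C\|\nabla^r\psi\|$.*

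*Proof.* Lieb and Yau [13] proved $\int W|f|^2\le Cq^{2/3}\|\nabla f\|^2$ for fermions with $q$ spin states. This is the case $r=1$.

A derivative of $\psi$ is antisymmetric in all particles but one. It is therefore the spatial part of a state with $q=2$, and

$$\int W|\nabla\psi|^2\le C\|\nabla^2\psi\|^2.$$

Next, $\psi$ is odd in $x_i-x_j$. The Poincaré inequality on spheres in that variable gives

$$\sum_{i<j}\int\frac{|\psi|^2}{|x_i-x_j|^4}\le C\sum_i\int|\nabla_i\psi|^2\sum_{j\ne i}\frac1{|x_i-x_j|^2}\le C\int W|\nabla\psi|^2 .$$

The last step uses $|x_i-x_j|\ge\delta_j$. With $\delta=\min_i\delta_i$, we obtain $\|\delta^{-2}\psi\|\le C\|\nabla^2\psi\|$. In particular $W\psi\in L^2$.

Since $|\nabla\sqrt W|^2\le2W\delta^{-2}$, the Lieb–Yau inequality for $\sqrt W\psi$ gives

$$\|W\psi\|^2\le C\int W|\nabla\psi|^2+C\|W\psi\|\,\|\delta^{-2}\psi\|.$$

The claim follows. ∎

## S3. Random determinants

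Let $b(t)=\cos(\pi t/2)1_{|t|<1}$, so that $\sum_{u\in\mathbb Z}b(t-u)^2=1$. For a site $\nu=(j,u)\in\mathbb Z\times\mathbb Z^3$, put

$$\chi_{i\nu}(X)=b\big(j+\log_2(\delta_i/8)\big)\prod_{\alpha=1}^3b\big(2^jx_i^{(\alpha)}-u_\alpha\big).$$

Each $\chi_i$ is a unit vector in $\ell^2$ with at most 16 nonzero entries. These entries satisfy $|2^{-j}u-x_i|<\sqrt3\,\delta_i/4$. Different particles therefore have disjoint supports, with a margin. Moreover

$$|\nabla\chi_i|\le C/\delta_i,\qquad|\partial_Y\chi_i|\le C|Y|_\infty/\delta_i .$$

Along a segment, $\dot\chi_i$ is almost everywhere supported in the support of $\chi_i$ and orthogonal to $\chi_i$.

Take independent standard complex Gaussians $g_{k\nu}$ and set

$$\Phi_{ik}(X)=\sum_\nu g_{k\nu}\chi_{i\nu}(X),\qquad1\le i,k\le N.$$

At fixed $X$, the entries of $\Phi$ are independent standard complex Gaussians. The entries of $\dot\Phi$ are independent of $\Phi$ and of one another, with variances $w_i=|\dot\chi_i|^2$.

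**Lemma 5.** *We have $\mathbb E|\Phi^{-1}|\le C\sqrt N$. If $Y$ is as in (S1), the phase $\omega=\det\Phi/|\det\Phi|$ satisfies*

$$\mathbb E|\omega(X+Y)-\omega(X)|\le C|Y|_\infty\sqrt{W(X)}.$$

*Proof.* Delete one row of $\Phi$. Each remaining row has squared distance $\mathrm{Gamma}(2)$ from the span of the other remaining rows. The inverse squared singular values of the truncated matrix therefore have total expectation $N-1$.

By interlacing, these control all singular values of $\Phi$ except the smallest. For that one, $N\sigma_{\min}^2$ is a standard exponential variable [14]. This proves the first claim.

Let $B=\Phi^{-1}$. Regularizing $z/|z|$ shows that the change of $\omega$ is at most the integral of $|\operatorname{tr}B\dot\Phi|$ along the segment. Exchangeability of the rows gives $\mathbb E(|Be_i|^2/|B|)=\mathbb E|B|/N$. By Cauchy–Schwarz,

$$\mathbb E|\operatorname{tr}B\dot\Phi|\le\mathbb E\Big(\sum_iw_i|Be_i|^2\Big)^{1/2}\le\mathbb E|B|\,\Big(\frac1N\sum_iw_i\Big)^{1/2}.$$

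Finally, $\sum_iw_i\le C|Y|_\infty^2W(X)$. ∎

## S4. An antisymmetric field that is Gaussian on every cube

Fix $s$ and $K=2s+1$. For small $\epsilon>0$, put

$$A=\log(1/\epsilon),\qquad\Lambda=A^4/\epsilon,\qquad\eta=\epsilon^{K+1}.$$

We choose $\epsilon$ small, then $c>0$ small, then $N_0$ large. Until $\epsilon$ is fixed in Sec. S6, the constants $C$ do not depend on these choices.

### S4.1. Compression to a bounded box

Let $P=N^3$, and draw $o$ uniformly from $\{0,\dots,P-1\}$. Write each coordinate of $X\in\mathbb Z^n$ as $o+Pq+u$ with $0\le u<P$. On each of the three axes, replace $q$ by its rank among the distinct values occurring on that axis. Call the resulting configuration $\hat X$.

Call $X$ *clean* if it is collision-free and $N\le u\le P-N$ for every coordinate. The following facts are immediate.

* A collision-free $X$ is clean with probability $1-O(1/N)$.
* If $X$ is clean, then $\delta_i(\hat X)\ge\min(\delta_i(X),2N)$. Hence $W(\hat X)\le W(X)+1/N$.
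* If $X,X'$ are clean and $|X-X'|_\infty\le14$, then $\hat X-\hat X'=X-X'$.

### S4.2. The field

Let $\varphi_\alpha(i)=\sum_\nu\varsigma_{\alpha\nu}\chi_{i\nu}$ for $\alpha=1,2,3$, with independent random signs $\varsigma_{\alpha\nu}$. For $I=(i_1,i_2,i_3)\in\{1,\dots,N\}^3$, define

$$t_I(X)=\omega\,\varphi_1(i_1)\varphi_2(i_2)\varphi_3(i_3),$$

evaluated at $\hat X$ if $X$ is clean. Otherwise put $t_I(X)=0$. Then $|t_I|\le64$, and only polynomially many sites $\nu$ are ever used.

Take $L=N^{14}$ independent copies $t^\ell$, each with its own offset. Take independent standard Gaussian vectors $g_\ell\in\mathbb C^K$. These data are the table of Theorem 1. For $X\in\mathbb R^n$ and $\theta\in(\mathbb R/\mathbb Z)^n$, set

$$v_I(X)=L^{-1/2}\sum_\ell g_\ell\,t_I^\ell(\lfloor X\rfloor),\qquad e_I(\theta)=N^{-3/2}e^{2\pi\mathrm i(\theta^{(1)}_{i_1}+\theta^{(2)}_{i_2}+\theta^{(3)}_{i_3})},$$

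$$Z_X(\theta)=\sqrt2\,\operatorname{Re}\sum_Iv_I(X)e_I(\theta),\qquad Z(X)=Z_X(X).$$

The field $Z$ is antisymmetric.

Let $\nabla_{(1)}$ be the gradient in the $N$ first-axis coordinates. Let $J_X=(2\pi)^{-1}\nabla_{(1)}Z_X$, the derivative being taken in $\theta$. Write $\mathrm{St}$ for the set of $K\times N$ matrices with orthonormal rows.

**Lemma 6.** *With probability at least $1-e^{-N}$, every $X$ with $W(X)\le4c$ satisfies*

$$\big\|(|Z_X|-A)_+\big\|_{L^2(d\theta)}+\big\|\operatorname{dist}(J_X,\mathrm{St})\big\|_{L^2(d\theta)}\le\eta,\tag{S3}$$

$$\big\|(Z-Z_X)(X+\cdot)\big\|_{L^2(\kappa_1*\kappa_{1/2})}\le\eta.\tag{S4}$$

*Proof.*

*Step 1: finitely many cases.* Both statements involve only integer configurations within distance 7 of $X$ in the maximum norm.

On each axis, shorten every gap of length at least $3P$ between consecutive particles to a length in $[2P,3P)$, subtracting a multiple of $P$. Also translate by a multiple of $P$. For every offset, this changes neither the relevant compressed configurations nor the fractional parts. Each case thus has a representative in $[0,3PN]^n$.

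Except with probability $e^{-c'N^2}$, all $|g_\ell|\le N$. Then $|Z|$ and $|Z_X|$ are at most $N^{10}$. Rounding $X$ down to $N^{-30}\mathbb Z^n$ preserves $\lfloor X\rfloor$ and changes the law of $X+Y$ by $O(N^{-29})$ in total variation. It therefore suffices to treat $e^{O(N\log N)}$ cases, each with $W(X)\le8c$ and with $\eta/2$ in place of $\eta$.

*Step 2: covariances.* Let $X',X''$ be integer configurations within distance 7 of $X$. If both are clean, then $\chi_i(\hat X')$ and $\chi_j(\hat X'')$ have disjoint supports for $i\ne j$. Also

$$\sum_i\big(1-\langle\chi_i(\hat X'),\chi_i(\hat X'')\rangle\big)\le CW(\hat X')\le C.$$

It follows that $\mathbb E\,t_I(X')\overline{t_{I'}(X'')}=0$ for $I\ne I'$. Using Lemma 5, we also get

$$\mathbb E|t_I(X')|^2=1-O(1/N),\qquad\mathbb E|t_I(X')-t_I(X'')|^2\le C(c+1/N)^{1/2}.\tag{S5}$$

Conditioning on $o$ and factorizing over the three axes gives

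$$\Big|\sum_I\mathbb E\big[t_I(X')\overline{t_I(X'')}\big]e_I(\theta')\overline{e_I(\theta'')}\Big|\le\prod_{\alpha=1}^3\Big(\Big|\frac1N\sum_ie^{2\pi\mathrm i(\theta_i'^{(\alpha)}-\theta_i''^{(\alpha)})}\Big|+\frac CN\Big).\tag{S6}$$

Apply Hoeffding's inequality and a union bound. Except with probability $e^{-c'N^2}$, all empirical averages of $t_I(X')\overline{t_{I'}(X'')}$ over the $L$ copies are within $N^{-6}$ of their expectations. Condition on such copies. The remaining randomness is Gaussian.

We use Gaussian concentration in the following form. A 1-Lipschitz function of a Gaussian vector whose covariance has operator norm $\sigma^2$ exceeds its mean by $u$ with probability at most $e^{-u^2/2\sigma^2}$.

*Step 3: proof of (S3).* The covariance of $v(X)$ is within $C/N$ of the identity in operator norm. The maps $v\mapsto Z_X$ and $v\mapsto J_X$ into $L^2(d\theta)$ both have norm $N^{-3/2}$. So the left side of (S3) is $2N^{-3/2}$-Lipschitz in $v$.

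For exactly standard $v$ and fixed $\theta$, the vector $Z_X$ is standard Gaussian, and $J_X$ has independent entries of variance $1/N$. Since $\operatorname{dist}(J,\mathrm{St})\le|JJ^T-I|$, the left side of (S3) has mean at most

$$Ce^{-A^2/8}+CN^{-1/2}\le\eta/4.$$

It exceeds $\eta/2$ with probability at most $e^{-c'\eta^2N^3}$.

*Step 4: proof of (S4).* By (S5), the squared norm in (S4) has mean at most $C(c+1/N)^{1/2}\le\eta^2/16$.

The covariance kernels of both fields $Z(X+\cdot)$ and $Z_X(X+\cdot)$ are bounded by the right side of (S6) plus $N^{-3}$. The fractional parts are uniform, so each of the three independent factors in (S6) has mean $O(N^{-1/2})$. Schur's test bounds both covariance operators by $CN^{-3/2}$.

The failure probability is thus at most $e^{-c'\eta^2N^{3/2}}$. This is small enough for the union bound in Step 1. ∎

From now on, fix a table satisfying Lemma 6.

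## S5. The field rarely meets a slowly varying target

Let $\operatorname{clip}$ be the nearest-point projection onto the ball of radius $A$ in $\mathbb R^K$. Define

$$G=\gamma^{-1}\,\kappa_{1/2}*\big(1_{\{W\le8c\}}\operatorname{clip}Z\big),\qquad\gamma=(2/\pi)^{24}.$$

This field is antisymmetric and vanishes where $W>16c$. By (S2),

$$|G|+|\nabla G|+|\nabla^2G|\le CA.$$

The constant $\gamma$ is chosen so that $\kappa_{1/2}*Z_X=\gamma Z_X$. Therefore (S3) and (S4) give

$$\mathbb E_{Y\sim\kappa_1}|(G-Z_X)(X+Y)|\le C\eta\qquad\text{if }W(X)\le4c.\tag{S7}$$

**Lemma 7.** *Let $b=K-\frac13$. There is an absolute $\delta_0>0$ such that, whenever $W(X)\le4c$ and $z:\mathbb R^n\to\mathbb R^K$ is $\delta_0$-Lipschitz,*

$$\mathbb E_{Y\sim\kappa_1}\big(|(G-z)(X+Y)|^2+\epsilon^2\big)^{-b/2}\le CA^b .$$

*Proof.* The integrand is $b\epsilon^{-b-1}$-Lipschitz in the value of $G$. By (S7), we may replace $G$ by $Z_X$ at a bounded cost. Put

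$$u=Z_X-z,\qquad w=(|u|^2+\epsilon^2)^{1/2},\qquad h=uw^{-b}.$$

The differential of $h$ with respect to $u$ satisfies

$$\operatorname{tr}Dh\ge\tfrac13w^{-b},\qquad|Dh|\le Cw^{-b}.$$

Write $J=J_X$ and $\sigma_i=(\varrho'/\varrho)(Y_i^{(1)})$. Since $\operatorname{div}_{(1)}J=-2\pi Z_X$, integration by parts gives

$$\mathbb E\operatorname{tr}\big[Dh\,(2\pi J-\nabla_{(1)}z)J^T\big]=\mathbb E\,h\cdot(2\pi Z_X-J\sigma).\tag{S8}$$

By (S3), $J=J_0+J_1$, where $J_0\in\mathrm{St}$ depends only on the fractional parts and $\|J_1\|_{L^2}\le\eta$. Put $I=\mathbb Ew^{-b}$. For small $\delta_0$, the left side of (S8) is at least $I-C\eta\epsilon^{-b}$.

Condition on the fractional parts of $X+Y$. The $\sigma_i$ are then independent. They are centered, because $\sum_u\varrho'(t+u)=0$. Their $b$-th moments are uniformly bounded, because $|\varrho'|^b\varrho^{1-b}$ is bounded. Rosenthal's inequality gives $\|J_0\sigma\|_{L^b}\le C$, and orthogonality gives $\|J_1\sigma\|_{L^2}\le C\eta$.

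Now use $|h|\le w^{1-b}$, Hölder's inequality and (S3). The right side of (S8) is at most $CAI^{1-1/b}+C\eta\epsilon^{-b}$. Since $\eta\epsilon^{-b}\le1$, we conclude that $I\le CA^b$. ∎

## S6. The iteration

Fix a smooth radial function $\beta:\mathbb R^K\to[0,1]$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Define $y_k$ for $k\in\mathbb Z$ by Eq. (1), with $y_k=0$ where $W>16c\Lambda^{2k}$. Near each point of $\Omega$, this starts the recursion at a finite level. Each $y_k$ is antisymmetric and $C^2$.

### S6.1. Derivatives

We claim that

$$|\nabla^ry_k|\le C_1A\epsilon^{-1}\Lambda^{rk},\qquad r=1,2.\tag{S9}$$

At level $k-1$, this bound implies $|\nabla^ry_{k-1}|\le C_1A^{-3}\Lambda^{rk}$. Differentiating (1) then gives

$$\epsilon|\nabla^ry_k|\le CA\big(1+C_1A^{-3}+C_1^2A^{-6}\big)\Lambda^{rk}.$$

The induction closes with $C_1=2C$ once $A$ is large.

### S6.2. One step

Put $a=2s+\frac13<b$ and $m_k=(1+|y_k|^2)^{-a/2}$. Abbreviate $\kappa^k=\kappa_{\Lambda^{-k}}$.

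**Lemma 8.** *At every point with $W\le4c\Lambda^{2k}$,*

$$\kappa^k*m_k\le p\;\kappa^k*m_{k-1},\qquad p=C(A^2\epsilon)^a .$$

*Proof.* Rescale so that $k=0$. Write $y=y_{-1}$, so that $|\nabla y|\le CA^{-3}$. Let $M=2A/\gamma$, so that $|G|\le M/2$, and set

$$z=-\frac{y}{\max(\beta(y),1/M)}.$$

The Lipschitz constant of $z$ is at most $CM^2A^{-3}\le\delta_0$. There are two cases.

* If $\beta(y)\ge1/M$, then $|y|\le2$ and $|y+\beta G|\ge|G-z|/M$.
* If $\beta(y)<1/M$, then $|y|\ge1$ and $|y+\beta G|\ge|y|/2$.

In both cases,

$$m_0\le C(A\epsilon)^a\Big[1+\big(|G-z|^2+\epsilon^2\big)^{-a/2}\Big]m_{-1}.$$

By Lemma 7, the bracket has $L^{b/a}(\kappa_1)$ norm at most $CA^a$. The conjugate exponent of $b/a$ is $3b<16$.

It remains to compare moments of $m=m_{-1}$. We have $|\nabla\log m|\le CA^{-3}$. For $j=1,2,4,8$ and large $A$, the Poincaré inequality gives

$$\operatorname{Var}(m^j)\le\tfrac12\mathbb Em^{2j}.$$

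Thus $\|m\|_{L^{16}}\le C\,\mathbb Em$. Hölder's inequality finishes the proof. ∎

Since $p\Lambda^{2s}=CA^{2a+8s}\epsilon^{1/3}$, we can now fix $\epsilon$ so that

$$p\Lambda^{2s}\le\tfrac12 .\tag{S10}$$

From here on, constants may depend on the fixed values of $\epsilon$ and $c$.

### S6.3. All steps

The sets $B_k=\{|y_k|<2\}$ decrease with $k$. Let $k(X)$ be the first level at which $X\notin B_k$, and put $\lambda(X)=\Lambda^{k(X)}$.

**Lemma 9.** *For $1\le r\le s$, $\mu>0$ and $f\in H^r(\mathbb R^n)$,*

$$\int_{W\le\mu}\lambda^{2r}|f|^2\le C\|(\mu-\Delta)^{r/2}f\|^2 .$$

*Proof.* Let $S=\{W\le\mu\}$, and let $j$ be the least integer with $\mu\le c\Lambda^{2j}$. For $j\le l\le k$, put $\mathcal K=\kappa^l*\cdots*\kappa^k$. This measure is supported in $|Y|_\infty\le8\Lambda^{-l}$.

By (S1), the function $\mathcal K*1_{S\cap B_k}$ vanishes outside $\{W\le2\mu\}$. On that set, Lemma 8 applies at each level from $k$ down to $l$, because convolutions commute. Since $1_{B_k}\le Cm_k$ and $m_{l-1}\le1$,

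$$\sup\,\mathcal K*1_{S\cap B_k}\le Cp^{k-l}.\tag{S11}$$

The coordinates of $\mathcal K$ are independent and symmetric, with variance at most $\Lambda^{-2l}$. Hence

$$\widehat{\mathcal K}(\xi)\ge1-\tfrac12\Lambda^{-2l}|\xi|^2\ge\tfrac12\qquad\text{for }|\xi|\le\Lambda^l .$$

Decompose $f=\sum_{l\ge j}f_l$. Here $f_j$ has frequencies $|\xi|\le\Lambda^j$, and for $l>j$ the piece $f_l$ has frequencies $\Lambda^{l-1}<|\xi|\le\Lambda^l$.

For $l\le k$, write $f_l=\mathcal K*g$ with $\|g\|\le2\|f_l\|$. Jensen's inequality and (S11) give

$$\|1_{S\cap B_k}f_l\|^2\le\int|g|^2\,\mathcal K*1_{S\cap B_k}\le Cp^{k-l}\|f_l\|^2 .$$

For $l>k$, use the trivial bound. By (S10),

$$\Lambda^{rk}\|1_{S\cap B_k}f\|\le C\sum_{l\ge j}2^{-|k-l|/2}\Lambda^{rl}\|f_l\|.$$

Young's inequality for sequences yields

$$\sum_{k\ge j}\Lambda^{2rk}\|1_{S\cap B_k}f\|^2\le C\|(\mu-\Delta)^{r/2}f\|^2.$$

Finally, $\lambda^{2r}\le\Lambda^{2rj}+\sum_{k\ge j}\Lambda^{2r(k+1)}1_{B_k}$, and $\Lambda^{2j}\le C\mu$. ∎

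## S7. Proof of Theorem 1(i)–(iii) and Corollary 2

*Regularity.* Lemma 9 shows that $\lambda$ is finite almost everywhere and that $\lambda^s\in L^2_{\rm loc}(\Omega)$. Near a point where $k(X)$ is finite, every later $y_k$ is a positive multiple of $y_{k(X)+1}$. Thus Eq. (1) defines a core.

Let $\Pi$ be a smooth map equal to $y/|y|$ for $|y|\ge1$. By (S9), $|\nabla^r\Pi(y_k)|\le C\lambda^r$ uniformly in $k$. Passing to the limit gives

$$U\in H^s_{\rm loc}(\Omega),\qquad|\nabla^rU|\le C\lambda^r\quad(1\le r\le s).$$

*Sobolev bounds.* The function $\zeta_{4^j}-\zeta_{4^{j-2}}$ equals $1$ on $\{4^{j-1}<W\le4^j\}$. It is supported in $\{4^{j-2}\le W\le4^{j+1}\}$. Multiply $f\in C_c^\infty(\Omega)$ by this function, apply Lemma 9 with $\mu=4^j$, and sum over $j\in\mathbb Z$. The supports have bounded overlap, so

$$\|\lambda^rf\|\le C[f]_r,\qquad1\le r\le s.\tag{S12}$$

The product rule now gives $[Uf]_1\le C[f]_1$.

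For $r=2$, apply (S12) to $f$, and also at first order to each derivative of $f$. Use in addition

$$\int W\lambda^2|f|^2\le\|Wf\|\,\|\lambda^2f\|.$$

This gives $[Uf]_2\le C[f]_2$.

By Sec. S1, these bounds extend to every $f\in H^r$ with $[f]_r<\infty$. Applying them componentwise proves (ii). Combining them with Lemma 4 proves (i).

*Evaluation.* A value of $Z$ requires $L$ determinants and polynomially many further operations. A value of $G$ is the expectation of a bounded, explicitly sampled variable. Monte Carlo therefore computes it to accuracy $\tau'$ with $O(\tau'^{-2})$ samples, up to a logarithmic factor for confidence.

The number $d$ of active levels at $X$ satisfies $\Lambda^d\le C\lambda(X)/\sqrt{W(X)}$. Each level amplifies errors by at most $\Lambda$. Increase the depth and precision until the computed $|y_k|$ exceeds $3$ with error at most $\tau$, and then normalize. The cost is polynomial in $N$, $1/\tau$ and $\lambda/\sqrt W$.

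Since $W^{-1/2}\le2|X|$, Eq. (S12) and Lemma 4 give

$$\int\frac{\lambda}{\sqrt W}|\psi|^2\le C\|\nabla\psi\|\,\||X|\psi\|.$$

Markov's inequality proves (iii). ∎

*Proof of Corollary 2.* Put $e=U\psi-\tilde\phi$. Then

$$\psi-\zeta_\mu U\cdot\tilde\phi=(1-\zeta_\mu)\psi+U\cdot(\zeta_\mu e).$$

The first term is supported where $W\ge\mu$. Its $(\mu)$-norm is therefore at most $C\mu^{-1/2}[\psi]_2$, and Lemma 4 applies. By (ii), the second term has norm at most

$$C[\zeta_\mu e]_1+\sqrt\mu\|e\|\le C\|e\|_{(\mu)}.$$

Now let $\tilde\phi$ be the Fourier truncation of $U\psi$ to $|\xi|^2\le\mu$. Then $\|e\|_{(\mu)}^2\le2\mu^{-1}\|\Delta(U\psi)\|^2$, and (i) finishes the proof. ∎

## S8. The number of components is minimal

Property (i) forces $U\in H^s_{\rm loc}(\Omega)$. Adding zero components, we may assume $K=2s$.

*First order.* Restrict $U$ to a generic sphere in the variable $x_1-x_2$. This gives an odd $H^1$ map $S^2\to S^1$. Every $H^1$ map $S^2\to S^1$ has an $H^1$ lift $\vartheta$ [15].

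The function $\vartheta(-x)-\vartheta(x)$ takes values in $\pi+2\pi\mathbb Z$ and belongs to $H^1$, so it is constant. It is also odd, so it is zero. This is a contradiction.

*Second order.* A bounded $H^2_{\rm loc}$ function belongs to $W^{1,4}_{\rm loc}$. Place four particles at the vertices of a square centered at the origin, and keep the others fixed far away. Rotating the square gives a map $SU(2)=S^3\to\Omega$. Deforming the square without collisions into a collinear configuration gives a homotopy to a map that factors through $S^2$. Take this homotopy to be stationary near both ends.

Move every particle by $x\mapsto x+Q(x)$, where $Q$ is a small polynomial vector field of degree less than $N$. This preserves both the permutation symmetry and the factorization through $S^2$.

Polynomial interpolation and Fubini's theorem show that, for almost every $Q$, composing the homotopy with $U$ gives a $W^{1,4}$ map into $S^3$. Its two ends are continuous, by Sobolev embedding. They have the same degree, because its four-dimensional Jacobian vanishes. The collinear end has degree zero.

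The square end is equivariant under the binary dihedral group of order 16. This group acts freely on $S^3\subset\mathbb C^2$, with generators

$$(z,w)\mapsto(e^{\mathrm i\pi/4}z,e^{-\mathrm i\pi/4}w),\qquad(z,w)\mapsto(w,-z).$$

For a suitably oriented square, these induce a four-cycle and a double transposition. They therefore act on the target by $-1$ and $+1$.

Both actions preserve orientation, and the action on the source is free. Any two equivariant maps then have degrees congruent modulo the order of the group [16]. The normalization of

$$\big(z^4+w^4,\;zw(z^4-w^4)\big)$$

is equivariant and has degree $4\cdot6=24$. The square end thus has degree $8$ modulo $16$, a contradiction. This completes the proof of Theorem 1. ∎

## S9. Proof of Proposition 3

For a real unit vector field $U$,

$$|\nabla(U\psi)|^2=|\nabla\psi|^2+|\nabla U|^2|\psi|^2.\tag{S13}$$

*(a)* Rotate all particles about the axis of one projection. The phase of the corresponding Vandermonde determinant changes at rate $\binom N2$, while $X$ moves at speed at most $|X|$. Summing over the components gives

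$$|\nabla U|^2\ge\binom N2^2|X|^{-2}.$$

A normalized fermionic ground state of $-\Delta+|X|^2$ has energy $E_N\le CN^{4/3}$. It satisfies $\|\nabla\psi\|^2=\||X|\psi\|^2=E_N/2$. Jensen's inequality and (S13) bound the ratio of kinetic energies below by

$$4\binom N2^2E_N^{-2}\ge cN^{4/3}.$$

*(b)* Take two independent matrices $\Phi^1,\Phi^2$ from Sec. S3. Set

$$d_\alpha=\frac{\det\Phi^\alpha}{|\operatorname{adj}\Phi^\alpha|},\qquad U=\frac{(d_1,d_2)}{|d|},$$

with $d_\alpha=0$ when $\Phi^\alpha$ is singular. An evaluation reads $O(N^2)$ table entries, which can be drawn on demand, and costs $O(N^3)$ operations.

With $B=\Phi^{-1}$, we have $|d_\alpha|=1/|B|$ and

$$\frac{\dot d_\alpha}{d_\alpha}=\mathrm i\operatorname{Im}\operatorname{tr}(B\dot\Phi)+\frac{\operatorname{Re}\operatorname{tr}(BB^*B\dot\Phi)}{|B|^2}.$$

Hence the squared gradient of $d_\alpha$ with respect to the matrix entries is at most $2$.

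Condition on both matrices, and then use exchangeability of their rows. Since $|\nabla U|\le|\nabla d|/|d|$,

$$\mathbb E|\nabla U(X)|^2\le\frac CN\Big(\sum_i|\nabla\chi_i|^2\Big)\,\mathbb E|d|^{-2}.$$

Independence and Lemma 5 give

$$\mathbb E|d|^{-2}\le\tfrac12\mathbb E\,|d_1|^{-1}|d_2|^{-1}=\tfrac12(\mathbb E|B|)^2\le CN.$$

Thus $\mathbb E|\nabla U|^2\le CW$. The same estimate for $d/(|d|^2+\tau)^{1/2}$, with $\tau\to0$, shows that $U\in H^1_{\rm loc}(\Omega)$ almost surely. Equation (S13), Sec. S1 and Lemma 4 now give the claim. ∎
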